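# Broadcasting Two Sources with Side Information and Degraded Reconstruction Sets: The Optimal Bandwidth Ratio Is Uncomputable

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the lossless transmission of two sources over a two-receiver discrete memoryless broadcast channel. Each decoder has its own side information. One decoder reproduces both sources, and the other reproduces only one. Single-letter solutions are known when the channel is noiseless and when there is no side information. We show that the combined problem, left open by Kang and Kramer, has no computable solution. No algorithm, given finite alphabets and rational probabilities, approximates the minimum number of channel uses per source symbol to within a fixed additive constant. This holds even if the first decoder observes the channel input without noise and has no side information, so that the channel, the side information and the reconstruction sets are all degraded. The proof rests on a stability theorem for randomly erased strings whose loss is almost linear. We also give a single-letter characterization when the channel to the second decoder is deterministic or more capable. For general channels, the same expression is within a factor of two of the optimum, and this factor is tight.

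## I. Introduction

Lossless source coding with decoder side information goes back to Slepian and Wolf [1]. Sgarro [2] treated several decoders that want the same source, and Heegard and Berger [3] allowed the demands to differ. Converse proofs for the latter model usually need the side information to be ordered. Benammar and Zaidi [4], [5] found that, for two decoders, an ordering of the *demands* can serve instead. If Decoder 1 wants $(S_1,S_2)$ and Decoder 2 wants $S_2$ losslessly, the optimal rate has a single-letter form for arbitrary side information.

Degraded message sets play the same role in channel coding, where Körner and Marton [6] determined the capacity region of every two-receiver broadcast channel. Moreover, Tuncel [7] showed that Sgarro's problem keeps a single-letter solution over an arbitrary broadcast channel. It is therefore natural to expect a single theorem containing the lossless result of [4] and the two-receiver results of [6] and [7]. Kang and Kramer [8] studied this model. They obtained necessary conditions and sufficient conditions, which coincide when one side information is a function of the sources or when a certain Markov chain holds.

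In this work, we show that no such theorem exists in a form that can be evaluated.

First, we prove that the optimal bandwidth ratio is uncomputable when the source and the channel, including their finite alphabets, are given as input. This is so even when Decoder 1 observes the channel input and nothing else. Decoder 1 then merely requires the encoder to be almost one-to-one. Thus, sending a message over a point-to-point channel, to a receiver with side information about a second source, becomes uncomputable once the codeword must also determine that source.

Next, we study the scheme that combines the common description of [4] with the channel codes of [6] and [7]. We prove that it is optimal for all sources and side information if the channel to Decoder 2 is deterministic or more capable. We also show that its worst-case loss in bandwidth is exactly a factor of two.

Undecidability or uncomputability is known for network coding [9], channels with memory [10], and Gaussian networks with many nodes [11]. The last of these works also reviews recent results on discrete relay and interference channels. The present model differs in that it has one encoder and two decoders, and its source coding and channel coding parts are each solved. As in [11], our construction forces good codes to be structured and then uses a weak perturbation to measure the structure. Our source of undecidability is the theorem of Bowen, Chapman, Lubotzky and Vidick on subgroup tests [12], [13].

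### A. Outline and Notation

Section II defines the model. Section III states the main result and treats the solvable cases. Section IV states the stability theorem. The longer proofs are in the appendices, each of which has its own local symbols.

Logarithms are binary, $h_2$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. We write $X-Y-Z$ for a Markov chain, and $x=O(y)$ for $|x|\le Ky$ with $K$ constant. The *deficiency* of a random string $X$ of $N$ bits is $N-H(X)$. We use two forms of Shearer's inequality, both immediate from the chain rule. For a random set $\mathcal J\subseteq[N]$ independent of $X$,

$$H(X_{\mathcal J}|\mathcal J)\ge \min_j\mathbb P(j\in\mathcal J)\,H(X),\tag{1}$$

$$\mathbb E|\mathcal J|-H(X_{\mathcal J}|\mathcal J)\le \max_j\mathbb P(j\in\mathcal J)\,(N-H(X)).\tag{2}$$

## II. Problem Setup and Definitions

An *instance* consists of a memoryless source $P_{S_1S_2Y_1Y_2}$ and a memoryless channel $P_{Z_1Z_2|X}$, both on finite alphabets. Put $S=(S_1,S_2)$. We assume that the capacities $C_1,C_2$ of the two marginal channels are positive.

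*Definition 1:* An $(n,m)$ code consists of an encoder $X^m=f(S^n)$ and two decoders $g_1,g_2$. Its probability of error is

$$P_e=\mathbb P\big(g_1(Y_1^n,Z_1^m)\ne S^n\ \text{ or }\ g_2(Y_2^n,Z_2^m)\ne S_2^n\big).$$

*Definition 2:* A bandwidth ratio $\kappa$ is achievable if there are $(n,m_n)$ codes with $P_e\to0$ and $\limsup m_n/n\le\kappa$. The smallest achievable ratio is denoted by $\kappa^*$.

*Definition 3:* The ratio $\kappa_{\rm sep}$ is the infimum of those $\kappa$ for which there exist $U-S-(Y_1,Y_2)$, with $H(S_2|U)=0$, and $V-X-(Z_1,Z_2)$ such that

$$I(U;S|Y_2)\le\kappa I(V;Z_2),\tag{3}$$

$$H(S|Y_1)\le\kappa I(X;Z_1),\tag{4}$$

$$I(U;S|Y_2)+H(S|UY_1)\le\kappa\,[I(V;Z_2)+I(X;Z_1|V)].\tag{5}$$

Here $U$ is the common description $(U_0,S_2)$ of [4]. Source and channel quantities appear on opposite sides, as in the operational separation of [7].

## III. Degraded Reconstruction Sets over a Broadcast Channel

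### A. Main Result

Let $\mathcal C$ be the class of instances with rational probabilities in which:

i) $Z_1=X$ and $Y_1$ is constant;

ii) $S_1$ and $S_2$ are uniform binary strings, and $S_2$ is independent of $(S_1,Y_2)$;

iii) $X$ is a binary string, and $Y_2$ and $Z_2$ are obtained by passing fixed lists of bits and two-bit parities of $S_1$ and $X$, respectively, through independent erasure channels.

*Theorem 1 (Uncomputability):*

a) No algorithm, given an instance in $\mathcal C$ and a rational $\kappa$, halts exactly when $\kappa<\kappa^*$.

b) For no constant $c>0$ does an algorithm approximate $\kappa^*$ to within $c$ on all instances in $\mathcal C$.

**Proof:** See Appendix A.

*Corollary 1:* No algorithm maps each instance in $\mathcal C$ and rational $\kappa$ to finite alphabets and a finite system of non-strict rational linear inequalities, in the probabilities and entropies of a pmf on those alphabets, such that the system is feasible exactly when $\kappa$ is achievable.

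**Proof:** By compactness and the explicit continuity of entropy, a search over finer and finer grids detects infeasibility in finite time. This contradicts Theorem 1a). □

*Remark 1:* Corollary 1 excludes single-letter and finite-letter characterizations of the usual form with computable cardinality bounds. It does not exclude formulas without such bounds, like that of [14] for the broadcast channel. The alphabets in Theorem 1 are part of the input. We do not claim that some fixed instance has a noncomputable $\kappa^*$. □

*Remark 2:* The difficulty arises as follows. The codeword must carry $S_1^n$, which acts as interference at Decoder 2. That decoder knows part of $S_1^n$, so the encoder should place the source bits where this knowledge cancels the most interference. The best placement may involve arbitrarily many source symbols, and finding it amounts to approximately solving equations in permutations of unbounded degree. □

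### B. Special Cases

*Theorem 2:* For every instance, $\kappa^*\le\kappa_{\rm sep}$. Equality holds, for arbitrary sources and side information, if either

a) $Z_2$ is a function of $X$, or

b) $I(X;Z_2)\ge I(X;Z_1)$ for every $P_X$.

**Proof:** See Appendix B.

*Remark 3:* For a noiseless binary link, Theorem 2 gives [4, Corollary 1]. Its assumptions concern only the channel, whereas those of [8] concern the sources. Among degraded channels, the direction of the degradation is decisive. If Decoder 2 is the stronger receiver, the solution is single-letter. If Decoder 1 is the stronger receiver, it is uncomputable in general. □

### C. Utility of Uncoded Transmission

*Theorem 3:* For every instance, $\kappa_{\rm sep}\le2\kappa^*$. The constant 2 cannot be reduced, even for binary-input channels.

**Proof:** Put $\kappa_1=H(S|Y_1)/C_1$ and $\kappa_2=H(S_2|Y_2)/C_2$. Fano's inequality gives $\kappa^*\ge\max(\kappa_1,\kappa_2)$. Take $U=S_2$ and share time between two modes. Use bandwidth $\kappa_2$ with $V=X$ and an input achieving $C_2$, and bandwidth $\kappa_1$ with constant $V$ and an input achieving $C_1$. This shows that $\kappa_{\rm sep}\le\kappa_1+\kappa_2$. Tightness follows by letting $p\to0$ in the next example. □

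*Example 1:* Let $S_1$ be a fair bit, and let $Y_2$ erase it with probability $p\in(0,1)$. Let $S_2$ be independent of both, with entropy $p$. Let $X$ be binary, $Z_1=X$ and $Y_1$ constant. Let $Z_2$ erase $X$ with probability $1-p$.

With $x=H(S_1|U)$ and $y=H(X|V)$, conditions (3) and (5) imply

$$p(2-x)\le\kappa p(1-y),\qquad p(2-x)+x\le\kappa[p(1-y)+y].$$

Adding $1/p-1$ times the first inequality to the second gives $\kappa_{\rm sep}\ge2$.

Now assign an independent uniform word $c^m(s_2^n)$ to each $s_2^n$, and send $c^m(S_2^n)\oplus(S_1^n,0^{m-n})$. Decoder 1 learns $m-n$ bits of $c^m$. Decoder 2 learns about $np(1-p)+(m-n)p$ of them. Both numbers exceed $np$ when $m/n>1+p$. Both decoders then find $S_2^n$, and Decoder 1 also finds $S_1^n$. Since $H(S)=1+p$, we conclude that $\kappa^*=1+p$. This is a hybrid scheme, in the spirit of [15]. □

## IV. Structure of Near-Optimal Encoders

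In Example 1, the bits of $S_1^n$ could have been permuted before transmission. The following theorem says that, under erasures, nearly optimal alignment forces such a permutation.

Let $\Xi=(B,X)$ be a pair of random strings of $N$ bits, and let $W$ be a finite random variable. Let $\mathcal I,\mathcal J\subseteq[N]$ contain each index with probabilities $s$ and $t$, respectively, with all choices independent of each other and of $(\Xi,W)$. Put

$$F(s,t)=H(B_{\mathcal I},X_{\mathcal J}|\mathcal I,\mathcal J,W).$$

*Definition 4:* The pair $\Xi$ is *$\delta$-tight given $W$* if $|F(s,t)-(s+t-st)N|\le\delta N$ for all $s,t\in[0,1]$. When $W$ is constant, we simply say *$\delta$-tight*.

If $B$ is uniform and $X$ is a permutation of its coordinates, the pair is $0$-tight.

*Theorem 4 (Stability):* For every rational $\gamma\in(0,1)$ there is a constant $K_\gamma$, computable from $\gamma$, with the following property. Let $N\ge1$, $\delta>0$, and let $\Xi$ be $\delta$-tight. Then there is a finite random variable $W$ that determines a permutation $\pi$ of $[N]$ and a string $e$, such that

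$$X_j=B_{\pi(j)}\oplus e_j\ \text{ for all } j,\qquad I(W;\Xi)\le K_\gamma\,\delta^{1-\gamma}N.$$

**Proof:** See Appendix C.

*Remark 4:* The variable $W$ cannot be omitted, because $\pi$ and $e$ may depend on a short hash of $B$. The exponent matters as well: the quantity measured in Appendix A is a high-order term, which a square-root loss would hide. The statement resembles the Friedgut–Kalai–Naor theorem [16] for a single Boolean function. Its proof starts from the pinning idea of [17], [18], namely that revealing random coordinates removes pairwise correlations. □

## Appendix A: Proof of Theorem 1

### A. An undecidable problem

A *subgroup test* consists of a finite set of generators, a finite nonempty set $\mathcal K$ of words in the free group on them, and a rational function $D:2^{\mathcal K}\to[0,1]$. Its *sofic value* is

$$\sup\ \frac1n\sum_{x\in[n]}D(\{w\in\mathcal K:wx=x\}),$$

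where the supremum is over all $n$ and all actions of the free group on $[n]$. In the terminology of [12], $D$ is the average of the challenges.

*Theorem 5 ([12], [13]):* No algorithm, given a subgroup test and a rational $\epsilon>0$, approximates the sofic value to within $\epsilon$.

We need a version in which only fixed points are rewarded. A *word system* consists of a finite set $\Omega$ and a finite list of words in variables, their inverses, and constants from $\mathrm{Sym}(\Omega)$. An assignment maps the variables to permutations of $\Omega\times[n]$. Constants act on the first coordinate, and words act from right to left. The *score* is the total number of fixed points of the listed words, divided by $n$. The *value* is the supremum of the score over all $n$ and all assignments.

*Lemma 1:* No algorithm approximates the value of a word system to a given accuracy.

**Proof:** Given a subgroup test, let $\Omega=\mathbb Z_3^{\mathcal K}$, with unit vectors $e_w$ and translations $t_\alpha$, $\alpha\in\Omega$. The variables are the generators $\sigma$ and new symbols $\tau_w$, $w\in\mathcal K$. Call an assignment *regular* if

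$$\sigma(\omega,x)=(\omega,\bar\sigma x),\qquad\tau_w(\omega,x)=(\omega+c_w(x)e_w,x)$$

for some permutations $\bar\sigma$ of $[n]$ and colorings $c_w:[n]\to\mathbb Z_3$. The word $u=\prod_w\tau_w^{-1}w^{-1}\tau_ww$ then translates the fiber $\Omega\times\{x\}$ by $\alpha(x)=(c_w(wx)-c_w(x))_w$.

Let $q$ be a common denominator of the values of $D$. List each $w\in\mathcal K$ exactly $q$ times. For each $\alpha\in\Omega$, list $t_{-\alpha}u$ exactly

$$q\,\big[D(\{w:\alpha_w=0\})+\#\{w:\alpha_w\ne0\}\big]$$

times. For a regular assignment, $\{w:wx=x\}\subseteq\{w:\alpha_w(x)=0\}$. If these sets are equal, the fiber of $x$ contributes $q|\Omega|(|\mathcal K|+D(\{w:wx=x\}))$ fixed points. Otherwise it contributes at most $q|\Omega||\mathcal K|$. The sets are equal for every $x$ when each $c_w$ properly colors the nontrivial cycles of $w$. Hence the supremum over regular assignments is $q|\Omega|$ times the sum of $|\mathcal K|$ and the sofic value.

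To enforce regularity, we add the following checks:

- the words $\sigma^{-1}a^{-1}\sigma a$, for $a\in\mathrm{Sym}(\Omega)$;
- the words $\tau_w^{-1}t_\alpha^{-1}\tau_wt_\alpha$, for $\alpha\in\Omega$;
- for each $w$, the triple of words $t_{ce_w}\tau_w$, $c\in\mathbb Z_3$, whose fixed sets are disjoint.

Each check has at most $|\Omega|n$ fixed points, with equality for regular assignments. If the total shortfall is $d$, then every check passes on all but at most $d$ fibers. On a passing fiber, every variable has the regular form. For $\tau_w$ this is immediate. For $\sigma$, it holds because the stabilizer of $\omega$ in $\mathrm{Sym}(\Omega)$ fixes no other point, and $\mathrm{Sym}(\Omega)$ is transitive.

So a regular assignment is reached by changing each variable at no more than $|\Omega|d$ points. If the earlier list has total length $\ell_0$, it loses at most $\ell_0|\Omega|d$ fixed points. After each check is repeated $\ell_0|\Omega|$ times, the change cannot lower the score. The value is then a known increasing affine function of the sofic value, and Theorem 5 applies. □

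### B. Construction of the source and the channel

Fix a word system. Introduce a new variable $\iota$ and substitute $\iota^{-1}\sigma$ for each variable $\sigma$. This leaves the value unchanged. Padding with $\iota^{-1}\iota$, write every word as

$$(a_\ell y_\ell^{-1}x_\ell)\cdots(a_1y_1^{-1}x_1),$$

with variables $x_r,y_r$, constants $a_r$, and a common $\ell\ge2$. Put $g=2\ell$.

Define a multigraph $\mathcal G$ with one vertex for each variable and one for each occurrence of a variable. We call its vertices *types* and number them $1,\dots,T$. Each edge is either a source edge or a channel edge. It has a length, an orientation, and a label in $\mathrm{Sym}(\Omega)$, which is the identity unless stated otherwise.

- In each word, join the occurrences $x_r$ and $y_r$ by a source edge. Join $y_r$ to $x_{r+1}$, cyclically, by a channel edge labeled $a_r$. These edges have length 1.
- Join each occurrence to its variable by one source edge and one channel edge, both of length $\ell$. We call this pair a *tie*.

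The word cycles and the ties are the *basic cycles*. They partition the edges, and each has length $g$. Any other cycle uses edges of two different ties and at least one more edge, so it is longer.

For a type $v$ and a basic cycle $C$, put

$$p_v=\frac v{4T},\qquad u_v=(1-p_v)^2,\qquad c_C=\Big(\prod_{v\in C}u_v\Big)\Big(1+\sum_{v\in C}(1-u_v)\Big).$$

Let $\eta>0$ be a small rational number. Give each edge the probability $\eta^{\text{length}}$, and divide the probability of one edge in each basic cycle $C$ by $c_C$.

A symbol of $S_1$ consists of $b=T|\Omega|$ uniform bits, indexed by $(v,\omega)$. A channel input consists of $b$ *main* bits, indexed in the same way, and $3b$ *extra* bits. An edge from $v$ to $v'$ with label $a$ defines, for each $\omega$, the parity of the bits $(v,\omega)$ and $(v',a\omega)$ on its own side. The following items are revealed independently, and are otherwise erased.

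- In $Y_2$: each source bit of type $v$, with probability $p_v$, and each source parity, with the probability of its edge.
- In $Z_2$: each main bit of type $v$, with probability $p_v$; each channel parity, with the probability of its edge; and each extra bit, with probability $1/2$.

The instance $(\eta,k,R)$, with $kR$ an integer, has as its source $k$ independent copies of $(S_1,Y_2)$, together with an independent $S_2$ of $kR$ uniform bits. We take $Z_1=X$ and $Y_1$ constant, so the instance lies in $\mathcal C$.

From now on, $n$ counts copies of $(S_1,Y_2)$, and $N=bn$. The constants in $O(\cdot)$, and the required smallness of $\eta$, are computable from the word system. They do not depend on $n,\eta,k$ or $R$.

### C. Permutation encoders

Let $\pi$ be a type-preserving bijection from the $N$ main positions of $n$ channel inputs to the $N$ source positions. Identify $j$ with $\pi(j)$. All revealed source and main bits and parities are then linear forms on $\mathbb F_2^N$. Let $\rho(\pi)$ be their expected rank, and put $\rho^*=\inf_{n,\pi}\rho(\pi)/n$.

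The parities are the edges of an $|\Omega|n$-fold covering graph $G_\pi$ of $\mathcal G$. Let $\mathrm{cyc}(\pi)$ count the *closed lifts*, that is, the cycles of $G_\pi$ that project bijectively onto basic cycles.

The bijection $\pi$ assigns a permutation of $\Omega\times[n]$ to every type. The closed lifts of a word cycle correspond to the fixed points of that word, evaluated with the permutations of its occurrences. The closed lifts of a tie correspond to the points where the occurrence agrees with its variable. If they disagree at $d$ points, replacing the former by the latter gains $d$ lifts of the tie and loses at most $d$ lifts of the word cycle. Therefore

$$\nu:=\sup_{n,\pi}\mathrm{cyc}(\pi)/n=\text{value of the word system}+|\Omega|\cdot\#\text{ties}.\tag{6}$$

*Lemma 2:* There is a computable rational polynomial $r$ such that

$$\rho^*=r(\eta)-\eta^g\nu+O(\eta^{g+1}).$$

**Proof:** Call a vertex of $G_\pi$ *known* if it is revealed on either side. Vertices are known independently, each with probability $1-u_v$.

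For an edge set $\mathcal E$, let $\phi(\mathcal E)$ be the expected dimension of the space of linear relations among the parities in $\mathcal E$ and the known vertices. Then $\rho(\pi)$ is the expected number of known vertices and revealed edges, which does not depend on $\pi$, minus

$$\sum_{\mathcal E}\hat\phi(\mathcal E)\,\mathbb P(\text{all of }\mathcal E\text{ is revealed}),\qquad\hat\phi(\mathcal E)=\sum_{\mathcal E'\subseteq\mathcal E}(-1)^{|\mathcal E\setminus\mathcal E'|}\phi(\mathcal E').\tag{7}$$

Since $\phi$ is additive over components, only connected sets contribute. We have $|\hat\phi(\mathcal E)|\le|\mathcal E|2^{|\mathcal E|}$. The degrees are bounded, so there are at most $N2^{O(j)}$ connected sets of $j$ edges. Thus sets of total length greater than $g$ contribute $O(\eta^{g+1}n)$.

A cycle of $G_\pi$ projects onto a closed non-backtracking walk. Hence the remaining connected sets are trees or closed lifts.

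Each tree with a locally injective map to $\mathcal G$ has exactly $|\Omega|n$ lifts to $G_\pi$. If its length is at most $g$, all these lifts are injective, unless the tree is the path obtained by cutting a basic cycle $C$ at a vertex $v$. For that path, the non-injective lifts correspond to the closed lifts of $C$. So, apart from a term that is $n$ times a fixed polynomial, each closed lift of $C$ adds one cycle to (7) and removes one path for each $v\in C$.

To compute $\hat\phi$, condition on the set of known vertices. If the known vertices cut the edge set into two or more pieces, the alternating sum vanishes. Otherwise it equals 1 for the cycle, and for the path it equals 1 if both ends are known and 0 if not. Consequently,

$$\hat\phi(\text{cycle})=\prod_{v\in C}u_v+\sum_{v\in C}(1-u_v)\prod_{v'\in C\setminus v}u_{v'},\qquad\hat\phi(\text{path cut at }v)=(1-u_v)^2\prod_{v'\in C\setminus v}u_{v'}.$$

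The first quantity minus the sum over $v$ of the second is $c_C$. Each of these edge sets is revealed with probability $\eta^g/c_C$. Hence $\rho(\pi)=nr(\eta)-\eta^g\mathrm{cyc}(\pi)+O(\eta^{g+1}n)$, and the lemma follows. □

Let $c_Y$ and $c_Z$ be the expected ranks of the forms revealed by one copy of $Y_2$ and one channel output $Z_2$, including the extra bits. Put

$$R^*=c_Y+c_Z-\rho^*.\tag{8}$$

### D. Proof of converse

We show that

$$\kappa^*(\eta,k,R)\le k\ \Longrightarrow\ R\le R^*+O(\eta^{g+1}).\tag{9}$$

The main step compares arbitrary encoders with permutation encoders.

*Lemma 3:* Let the source bits $B$ and the main bits $X$ have any joint law on $\{0,1\}^N\times\{0,1\}^N$, with deficiencies $d_B$ and $d_X$. Let $\Phi$ be the entropy of all their revealed bits and parities, given the erasure pattern. Then

$$\Phi+\tfrac13(d_B+d_X)\ge n\rho^*-O(\eta^{g+1}n).$$

**Proof:** *Step 1: Tightness.* Let $\mathbf s,\mathbf t\in[0,1]^T$ be nondecreasing. Let $\mathcal I$ and $\mathcal J$ contain each position of type $v$ independently, with probabilities $s_v$ and $t_v$. Define

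$$\Delta(\mathbf s,\mathbf t)=H(B_{\mathcal I},X_{\mathcal J}|\mathcal I,\mathcal J)-|\Omega|n\sum_v(s_v+t_v-s_vt_v)+s_Td_B+t_Td_X.$$

Entropy is submodular, which has two consequences. First, $\Delta$ is concave along nonnegative directions in either argument, since its second derivatives in that argument are nonpositive.

Second, among random sets with given inclusion probabilities, the expectation of a submodular function is smallest for the random level set of those probabilities [19]. Apply this to $\mathcal I$ and then to $\mathcal J$. It shows that $\Delta(\mathbf s,\mathbf t)\ge\mathbb E\,\Delta(\mathbf 1_{\ge v},\mathbf 1_{\ge v'})$, where $v,v'\in[T+1]$ are independent with distribution functions $\mathbf s$ and $\mathbf t$.

A substring has no larger deficiency than the whole string. Hence every $\Delta(\mathbf 1_{\ge v},\mathbf 1_{\ge v'})$ is nonnegative, and for $v=v'\le T$ it is at least $H(X_{\ge v}|B_{\ge v})$. Here the subscript selects the bits of type at least $v$. So $\Delta\ge0$, and with $\mathbf p=(p_v)$,

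$$\sum_vH(X_{\ge v}|B_{\ge v})\le(4T)^2\Delta(\mathbf p,\mathbf p).\tag{10}$$

The vector $\mathbf p$ is the midpoint of the admissible vectors $p_1\mathbf 1$ and $2\mathbf p-p_1\mathbf 1$. Concavity and nonnegativity therefore give, for $s\in[0,1]$,

$$\Delta(s\mathbf 1,\mathbf t)\le\Delta(p_1\mathbf 1,\mathbf t)/p_1\le8T\,\Delta(\mathbf p,\mathbf t).$$

The same holds in the second argument. Thus $0\le\Delta(s\mathbf 1,t\mathbf 1)\le(8T)^2\Delta(\mathbf p,\mathbf p)$.

Let $\Phi_0$ be the entropy of the revealed single bits, given the pattern. Let $N_0=|\Omega|n\sum_v(1-u_v)$. Since $p_T=1/4$,

$$\Lambda:=\Phi_0-N_0+\tfrac13(d_B+d_X)=\Delta(\mathbf p,\mathbf p)+\tfrac1{12}(d_B+d_X).$$

It follows that $(B,X)$ is $\delta$-tight, with $\delta=(8T)^2\Lambda/N+\eta^{g+1}=O(1)$.

*Step 2: A type-preserving permutation.* Put $\delta'=\delta^{g/(g+1)}$. Theorem 4 gives $W,\pi,e$ such that $d:=N-H(B|W)=O(\delta'N)$.

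Let $n_v$ count the positions of type at least $v$ that $\pi$ sends to a type below $v$. Then $H(X_{\ge v}|B_{\ge v},W)\ge\mathbb En_v-d$. By (10), $\sum_v\mathbb En_v=O(\delta'N)$.

The total decrease of type under $\pi$ is $\sum_vn_v$, and it equals the total increase. So at most $2\sum_vn_v$ positions change type. Rematch these positions within their types, and append the new offsets $e_j$ to $W$. Now $\pi$ is type-preserving, and still $d=O(\delta'N)$.

*Step 3: The parities.* Condition on $W$ and on the revealed single bits. By the chain rule, the unknown vertices of $G_\pi$ have expected deficiency at most $d$. Each of them meets a revealed edge with probability $O(\eta)$, independently of the bit values. By (2), the vertices so met have expected deficiency $O(\eta d)$.

The revealed parities are an affine function of these vertices. The entropy of an affine function of a string is at least its rank minus the deficiency of the string. Therefore

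$$\Phi\ge\Phi_0+\mathbb E\rho(\pi)-N_0-O(\eta\delta'N).$$

Since $\rho(\pi)\ge n\rho^*$, this gives

$$\Phi+\tfrac13(d_B+d_X)\ge n\rho^*+\frac{\delta-\eta^{g+1}}{(8T)^2}N-O(\eta\,\delta^{g/(g+1)}N).$$

By Young's inequality, the last term is at most $\delta N/(8T)^2+O(\eta^{g+1}N)$. This proves the lemma. □

Now suppose that $\kappa^*(\eta,k,R)\le k$. After padding, there are reliable codes for $n$ copies with $n\le m\le n+o(n)$. Let $M$ be the block of $S_2$ symbols, so that $H(M)=nR$. Let $X$ and $E$ be the main and extra bits of the first $n$ inputs. The remaining inputs carry $o(n)$ bits.

Let $Q$ collect the revealed bits and parities of $B$ and $X$, and let $E'$ be the revealed part of $E$. All entropies below are conditioned on the erasure pattern. Fano's inequality at Decoder 2 gives

$$nR\le n(c_Y+c_Z)-H(Q,E'|M)+o(n).\tag{11}$$

Put $x=H(E|M)$. By (1),

$$H(Q,E'|M)\ge H(Q|M)+\tfrac12H(E|Q,M)=\tfrac12H(Q|M)+\tfrac12H(Q|E,M)+\tfrac x2.$$

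Fano's inequality at Decoder 1 gives $H(X,E|M)\ge N-o(n)$. So the average of $d_B+d_X$ is at most $x+o(n)$ given $M$, and at most $2x+o(n)$ given $(E,M)$. Applying Lemma 3 to each conditional law yields

$$H(Q,E'|M)\ge n\rho^*-O(\eta^{g+1}n)-\tfrac x6-\tfrac x3+\tfrac x2-o(n).$$

The terms in $x$ cancel, and (11) gives (9).

### E. Proof of achievability

We show that

$$R<R^*\ \Longrightarrow\ \kappa^*(\eta,k,R)\le k.\tag{12}$$

Choose $n_0$ and a type-preserving $\pi$ on $n_0$ copies such that $R<c_Y+c_Z-\rho(\pi)/n_0$.

*Codebook generation:* For each value of $M$, draw an independent uniform word of $n$ channel inputs. Denote its main and extra parts by $c$ and $c'$.

*Encoding:* In each block of $n_0$ inputs, send the main bits $c_j\oplus B_{\pi(j)}$ and the extra bits $c'$.

*Decoding:* Decoder 2 sees a channel from the codeword to $(Y_2,Z_2)$ that is memoryless across blocks. For uniform inputs, its mutual information is $n_0(c_Y+c_Z)-\rho(\pi)$ per block. So Decoder 2 finds $M$ with vanishing error probability.

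Since $\rho(\pi)\ge n_0c_Y$, we have $R<c_Z\le5b/2<3b$. Hence Decoder 1 finds $M$ from $c'$, and then recovers $B$. This proves (12).

### F. End of the proof

Suppose that the algorithm in part a) exists. Run it in parallel on all instances $(\eta,k,R)$, with $\kappa=k$.

Whenever it halts, (12) shows that $R\ge R^*$. By (8) and Lemma 2, this certifies the explicit bound

$$\nu\le\eta^{-g}\big(R-c_Y-c_Z+r(\eta)\big)+O(\eta).$$

By (9), it does halt whenever $R$ exceeds $R^*$ by a sufficiently large constant times $\eta^{g+1}$. So these upper bounds come arbitrarily close to $\nu$.

Enumerating the bijections $\pi$ in (6) gives lower bounds that converge to $\nu$. We can thus compute $\nu$ to any accuracy, which contradicts Lemma 1. This proves a).

Replacing a source by $j$ independent copies multiplies $\kappa^*$ by $j$ and preserves $\mathcal C$. An algorithm as in b) would therefore compute $\kappa^*$ to any accuracy. It could then detect $\kappa<\kappa^*$, contrary to a). □

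## Appendix B: Proof of Theorem 2

Since $C_1,C_2>0$, a little more bandwidth, used with uniform $V=X$, strictly increases the right sides of (3)–(5). We may therefore ignore vanishing terms in the converse and assume strict inequalities in the direct part.

### A. Proof of converse

Given reliable codes, put $G=(S_2^n,Z_2^m)$ and $U=(Q,G,Y_1^{Q-1},Y_{2,Q+1}^n)$, with $Q$ uniform on $[n]$. As in [4],

$$nI(U;S|Y_2)\le I(G;S^n|Y_2^n),\tag{13}$$

$$n[I(U;S|Y_2)+H(S|UY_1)]=I(G;S^n|Y_2^n)+H(S^n|GY_1^n).\tag{14}$$

To obtain (13), expand the right side by the chain rule. Given $(S^{i-1},Y_2^{i-1})$, the variable $Y_1^{i-1}$ is independent of $G$ and of all later source and side information symbols, so it can be added to the $i$th term. For (14), the Csiszár sum identity [20] shows that both sides equal $nH(S|Y_2)+I(S^n;Y_2^n|G)-I(S^n;Y_1^n|G)$.

Let $X$ be the channel input at a uniform time $Q'\in[m]$. Fano's inequality gives (4), as well as

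$$I(G;S^n|Y_2^n)\le mI(X;Z_2)+o(n),$$

$$H(S^n|GY_1^n)\le I(X^m;Z_1^m|S_2^nY_1^n)-I(X^m;Z_2^m|S_2^nY_1^n)+o(n).$$

By the same sum identity, the last difference equals $m[I(X;Z_1|V')-I(X;Z_2|V')]$, where $V'=(Q',S_2^n,Y_1^n,Z_1^{Q'-1},Z_{2,Q'+1}^m)$.

In case a), the bracket is at most $I(X;Z_1|Z_2V')\le I(X;Z_1|Z_2)$, and we take $V=Z_2$. In case b), it is at most zero, and we take $V=X$. In both cases the bracket is at most $I(X;Z_1|V)$, and $I(V;Z_2)=I(X;Z_2)$. Now (13) and (14) give (3) and (5).

### B. Proof of achievability

*Codebook generation:* Draw words $u^n(k)$ from $P_U^n$, at a rate slightly above $I(U;S)$. Let $k(s^n)$ index a word jointly typical with $s^n$, if one exists. Give each $s^n$ an independent uniform index $l(s^n)\in[2^{nr}]$. Draw independent words $v^m(k,l)$ from $P_V^m$. For each $s^n$, draw $x^m(s^n)$ from $P_{X|V}^m$ given $v^m(k(s^n),l(s^n))$.

*Encoding:* Send $x^m(S^n)$.

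*Decoding:* Decoder 2 looks for the pair $(k,l)$ such that $u^n(k)$ is typical with $Y_2^n$ and $v^m(k,l)$ is typical with $Z_2^m$. It reads $S_2^n$ from $u^n(k)$. By the standard typicality bounds [20], this succeeds if

$$I(U;S|Y_2)+r<\kappa I(V;Z_2).$$

Decoder 1 looks for the $s^n$ such that $(s^n,u^n(k(s^n)),Y_1^n)$ is typical and the two channel words of $s^n$ are typical with $Z_1^m$. A wrong candidate with different indices $(k,l)$ has independent channel words. Such candidates are eliminated if $H(S|Y_1)<\kappa I(X;Z_1)$. Candidates with the true indices are eliminated if

$$H(S|UY_1)-r<\kappa I(X;Z_1|V).$$

A suitable $r\ge0$ exists when (3) and (5) are strict. □

## Appendix C: Proof of Theorem 4

Here bits take the values $\pm1$, and the constants in $O(\cdot)$ are absolute and effective. The *error* of a random signed permutation $(\pi,e)$ is $N^{-1}\sum_j\mathbb P(X_j\ne e_jB_{\pi(j)})$. We show that the error can be reduced sharply at a small cost in information, and then iterate.

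*Lemma 4:* Let $0<\delta,\lambda\le1/2$ and $L=\log(1/\delta)$. Suppose that $\Xi$ is $\delta$-tight given $W$, and that $W$ determines a signed permutation $(\pi,e)$ with error at most $\theta$. Then there is a finite $W'$ with $I(W';\Xi|W)\le6\delta N$ that determines both $W$ and a signed permutation with error

$$O\big(L^3(\lambda\theta+\lambda^{-13}\delta)\big).$$

Parts A–D prove this lemma. We put $\epsilon=\lambda L\theta+\lambda^{-13}\delta$, and we use the cross-entropy bound

$$h_2(x)\le Lx+2\delta.\tag{15}$$

### A. Estimates after a random observation

An *observation* is $Q=(W,\mathcal I,\mathcal J,B_{\mathcal I},X_{\mathcal J})$. Put $\omega=(1-s)(1-t)$.

Let $U$ be any variable such that $(U,\Xi,W)$ is independent of $(\mathcal I,\mathcal J)$. Two uses of (1) give

$$H(B_{\mathcal I},X_{\mathcal J}|\mathcal I,\mathcal J,U,W)\ge tH(X|U,W)+(1-t)sH(B|U,W).$$

Both entropies on the right are at least $N-\delta N-I(U;\Xi|W)$. Subtracting from $F(s,t)$ gives

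$$I(U;Q|W)\le(1-\omega)\,I(U;\Xi|W)+2\delta N.\tag{16}$$

The index $i$ will refer to bits of $B$, the index $j$ to bits of $X$, and $a,a'$ to any of the $2N$ bits. Let

$$h(\beta)=h_2\Big(\frac{1+\beta}2\Big),\qquad\psi(\beta)=1-h(\beta)=\sum_{k\ge1}c_k\beta^{2k},\qquad c_k=\frac1{2k(2k-1)\ln2}.$$

We have $\sum_kc_k=1$ and the standard bounds $1-\beta^2\le h(\beta)\le\sqrt{1-\beta^2}$.

The following quantities are computed in the posterior law of $\Xi$ given the value of $Q$:

- $\beta_a$ is the mean of bit $a$, and we put $h_a=h(\beta_a)$ and $w_a=\beta_a^2h_a$;
- $m_{aa'}$ is the mutual information between bits $a$ and $a'$;
- $\Sigma$ is the covariance matrix, and $C=(C_{ij})$ is its block between $B$ and $X$;
- $A$ is $\Sigma$ with its diagonal and its two cross blocks set to zero.

We draw $(s,t)$ uniformly from either the *lower square* $[\frac18,\frac14]^2$ or the *upper square* $[\frac12,\frac34]^2$. Parts A and B apply to both. We write $\langle f\rangle=\mathbb E[f/\omega]$, and note that $1/16\le\omega\le1$.

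The polynomial $F$ is concave in $s$ and lies within $\delta N$ of an affine function of $s$. Comparing with chords gives $\partial_sF=(1-t)N+O(\delta N)$ on both squares. For fixed $(s,t)$, differentiation gives

$$\mathbb E\sum_ih_i=(1-s)\,\partial_sF,\qquad\mathbb E\sum_{i\ne i'}m_{ii'}=-(1-s)^2\partial_s^2F,\qquad\mathbb E\sum_{i,j}m_{ij}=-\omega\,\partial_s\partial_tF.$$

Symmetric statements hold for $X$. We integrate the second derivatives over the square and use Pinsker's inequality, $\Sigma_{aa'}^2=O(m_{aa'})$. With $\|\cdot\|$ the Frobenius norm, we obtain

$$\Big\langle\sum_ih_i\Big\rangle,\ \Big\langle\sum_jh_j\Big\rangle,\ \Big\langle\sum_{i,j}m_{ij}\Big\rangle=N+O(\delta N),\qquad\langle\|A\|^2\rangle=O(\delta N).\tag{17}$$

Next we show that almost every bit is either nearly known or nearly unbiased. At every point of either square,

$$\mathbb E\sum_aw_a=O(\delta N).\tag{18}$$

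To see this, let $U$ be $B$ with each bit flipped independently with probability $1/4$. Then $I(U;\Xi|W)\le N\psi(\frac12)$. Subadditivity of entropy gives $I(U;Q|W)\ge\mathbb E\sum_i\psi(\beta_i/2)-\delta N$. Also, $\mathbb E\sum_i\psi(\beta_i)=(1-\omega)N+O(\delta N)$. Hence (16) gives

$$\mathbb E\sum_i\big[\psi(\beta_i/2)-\psi(\tfrac12)\psi(\beta_i)\big]\le O(\delta N).$$

The bracket, at a value $\beta$, equals

$$\sum_{k<l}c_kc_l(4^{-k}-4^{-l})(\beta^{2k}-\beta^{2l})\ge\tfrac3{16}c_1\beta^2\sum_{l\ge2}c_l(1-\beta^{2l-2})\ge\tfrac3{128}c_1\beta^2h(\beta).$$

The last step uses $c_1=6c_2$ and $1-\beta^{2l}\le2(1-\beta^{2l-2})$ for $l\ge2$. The same argument applies to $X$, and (18) follows.

We also need two matrix inequalities. For all weights $u_a\in[0,1]$,

$$2\|C\|^2\le\sum_ah_a+\|A\|^2,\qquad\sum_au_a\sum_{a'}\Sigma_{aa'}^2\le8\sum_au_a+8\|A\|^2.\tag{19}$$

Let $\Sigma'$ be the covariance matrix of $(B,-X)$. The first inequality follows from $\mathrm{tr}(\Sigma\Sigma')\ge0$ and $\Sigma_{aa}^2\le h_a$. For the second, note that $\Sigma\preceq\Sigma+\Sigma'\preceq2\,\mathrm{Id}+2A$. By monotonicity of eigenvalues, the eigenvalues $x$ of $\Sigma$ satisfy $\sum(x-2)_+^2\le4\|A\|^2$. Apply $x^2\le8+2(x-2)_+^2$ to $\Sigma$ and take the trace against $\mathrm{diag}(u_a)$.

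### B. A matching in the posterior

We first show that nearly known bits carry little of the mutual information in (17).

For a function $f$ that vanishes at $\pm1$, let $D_{ij}[f]$ be the expected decrease of $f(\beta_j)$, given $Q$, when $B_i$ is revealed in addition. Thus $D_{ij}[h]=m_{ij}$. Put $f=\min(h,\lambda)-\lambda h$. Then $0\le f\le h(1-h)\le\beta^2h$.

The function $(1-t)^{-1}\mathbb E\sum_jf(\beta_j)$ is $O(\delta N)$ throughout the square, by (18). Its derivative in $s$ is $-\omega^{-1}\mathbb E\sum_{i,j}D_{ij}[f]$. Hence $\langle\sum_{i,j}D_{ij}[f]\rangle=O(\delta N)$.

For fixed $(s,t)$, the terms with $i=\pi(j)$ contribute

$$\frac1\omega\,\mathbb E\sum_{j:\pi(j)\notin\mathcal I}f(\beta_j)-\frac1{s(1-t)}\,\mathbb E\sum_{j:\pi(j)\in\mathcal I}f(\beta_j)=O(\delta N).$$

Moreover, (15) gives $\sum_jH(X_j|B_{\pi(j)},Q)\le(L\theta+2\delta)N$. By (17), it follows that $\langle\sum_{i\ne\pi(j)}m_{ij}\rangle=O(L\theta+\delta)N$. Combining these estimates,

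$$\Big\langle\sum_{i\ne\pi(j)}D_{ij}[\min(h,\lambda)]\Big\rangle=\lambda\Big\langle\sum_{i\ne\pi(j)}m_{ij}\Big\rangle+O(\delta N)=O(\epsilon N).$$

Each term on the left is nonnegative by concavity, and is at least $m_{ij}$ if $h_j\le\lambda$. For such $j$, we also have $m_{\pi(j)j}\le h_j\le2w_j$. Together with the symmetric argument for $B$, this gives

$$\Big\langle\sum_{i,j:\ \min(h_i,h_j)\le\lambda}m_{ij}\Big\rangle=O(\epsilon N).\tag{20}$$

For the remaining pairs, we compare information with covariance. Put $c=1/\ln2$ and $\alpha=3-3c/2\in(0,1)$. For $z\ge-1$,

$$(1+z)\log(1+z)\le cz+\alpha z^2+(1-c)z^3+(1-\alpha)z^4.$$

Indeed, the right side is the Hermite interpolant of the left side at $-1,0,0,1,1$, and the left side has a negative fifth derivative.

The posterior density of $(B_i,X_j)$ with respect to the product of its marginals is $1+z$, where

$$z=\frac{C_{ij}\,xy}{(1+\beta_ix)(1+\beta_jy)},\qquad x,y\in\{\pm1\}.$$

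Under that product, $\mathbb Ez^k=C_{ij}^k\mu_k(\beta_i)\mu_k(\beta_j)$, with

$$\mu_1=0,\qquad\mu_2=\frac1{1-\beta^2},\qquad\mu_3=\frac{-2\beta}{(1-\beta^2)^2},\qquad\mu_4=\frac{1+3\beta^2}{(1-\beta^2)^3}.$$

If $h_a>\lambda$, then $1-\beta_a^2>\lambda^2$ and $\beta_a^2\le w_a/\lambda$. So, when $h_i,h_j>\lambda$,

$$m_{ij}\le C_{ij}^2-(1-\alpha)C_{ij}^2(1-C_{ij}^2)+O(\lambda^{-13})(w_i+w_j)C_{ij}^2.$$

Sum this bound and use (17)–(20). The last terms contribute $O(\lambda^{-13}\delta N)$, and we get

$$N-O(\epsilon N)\le\langle\|C\|^2\rangle-(1-\alpha)\Big\langle\sum_{i,j}C_{ij}^2(1-C_{ij}^2)\Big\rangle.$$

On the other hand, $\langle\|C\|^2\rangle\le N+O(\delta N)$ by (17) and (19). Hence

$$\langle\|C\|^2\rangle=N+O(\epsilon N),\qquad\Big\langle\sum_{i,j}C_{ij}^2(1-C_{ij}^2)\Big\rangle=O(\epsilon N).\tag{21}$$

Call a pair $(i,j)$ *strong* if $|C_{ij}|>0.9$, and give it the sign $\sigma$ of $C_{ij}$. Then $\mathrm{Var}(B_i-\sigma X_j)<0.2$, and both bits have variance above $0.81$. So, if two strong pairs share a bit, their other two bits have covariance above $0.4$ in absolute value.

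Only $O(\|A\|^2)$ bits have such an entry in $A$. Applying (19) to the indicator of these bits shows that only $O(\|A\|^2)$ strong pairs meet another strong pair. Discard these pairs, and let $P(Q)$ be the signed matching that remains. By (17) and (21),

$$\langle|P(Q)|\rangle=N+O(\epsilon N),\qquad\Big\langle\sum_{(i,j)\in P(Q)}(1-|C_{ij}|)\Big\rangle=O(\epsilon N).\tag{22}$$

A signed pair is *violated* if $B_iX_j\ne\sigma$. For a pair in $P(Q)$, this has posterior probability

$$\tfrac12(1-|C_{ij}|-\sigma\beta_i\beta_j)\le1-|C_{ij}|,$$

because $|C_{ij}|\le1-(\beta_i^2+\beta_j^2)/2$. So $O(\epsilon N)$ pairs are violated on average. Since $h_i+h_j\ge2|C_{ij}|$, (17) and (22) also show that the unmatched bits have total posterior entropy $O(\epsilon N)$ on average.

Let $E$ list the unmatched bits and the products $B_iX_j$ over the pairs of $P(Q)$. By (15),

$$H(E|Q)=O(L\epsilon N).\tag{23}$$

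### C. Different observations give almost the same matching

The matching $P(Q)$ omits the revealed bits. To include them, let $Q^{ij}$ be $Q$ with the bits $i$ and $j$ hidden. Define

$$M(Q)=\{(i,j,\sigma):(i,j,\sigma)\in P(Q^{ij})\}.$$

For fixed $(s,t)$, the event that $i$ and $j$ are both hidden has probability $\omega$ and is independent of $(Q^{ij},\Xi)$. On this event, $Q^{ij}=Q$. Therefore expected counts for $M$ equal the corresponding $\langle\cdot\rangle$ counts for $P$:

$$\mathbb E|M(Q)|=N+O(\epsilon N),\qquad\mathbb E\,\#\{\text{violated pairs of }M(Q)\}=O(\epsilon N).\tag{24}$$

Let $Q$ and $Q'$ be two observations of the same $(W,\Xi)$, with independent parameters from the lower square and independent patterns. Their union has densities at most $7/16$. We can therefore enlarge it to an observation $Q^+$ whose parameters are drawn independently from the upper square. We mark the quantities that belong to $Q^+$ with a plus sign.

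Consider the union of the matchings $P(Q)$ and $P(Q^+)$. Given $(Q,Q^+,E,E^+)$, every component containing a bit that is unmatched in either matching is determined. Every other component is a common pair or a longer alternating cycle, and holds at most one free bit. If $n_c$ is the number of common pairs, ignoring signs, there are at most $(n_c+|P(Q^+)|)/2$ such components.

For fixed parameters, tightness gives $H(\Xi|Q,Q^+)=H(\Xi|Q^+)\ge\omega^+N-2\delta N$. Hence

$$\omega^+N-2\delta N\le H(E|Q)+H(E^+|Q^+)+\tfrac12\mathbb E\big[n_c+|P(Q^+)|\big].$$

Divide by $\omega^+$ and average. By (22) and (23), $\mathbb E[n_c/\omega^+]\ge N-O(L\epsilon N)$.

By the hiding argument above, $\mathbb E[n_c/\omega^+]$ is the expected number of pairs common to $M(Q)$ and $M(Q^+)$, ignoring signs. A common pair with opposite signs is violated in one of the two sets. So (24) gives $\mathbb E|M(Q)\triangle M(Q^+)|=O(L\epsilon N)$. The same holds for $Q'$, and therefore

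$$\mathbb E|M(Q)\triangle M(Q')|=O(L\epsilon N).\tag{25}$$

It also follows that $M(Q')$ is nearly a matching. For each of its pairs that meets another, choose one such neighbor. With probability at least $(3/4)^3$, independently of $Q'$, all three bits involved are hidden in $Q$.

On the bits hidden in $Q$, the set $M(Q)$ coincides with the matching $P(Q)$. So, among those bits, at most $3|M(Q')\setminus M(Q)|$ pairs of $M(Q')$ meet another. By (25),

$$\mathbb E\,\#\{\text{pairs of }M(Q')\text{ that meet another}\}=O(L\epsilon N).\tag{26}$$

### D. Forgetting the revealed bits

An observation carries order $N$ bits of information about $\Xi$, which is too much. We remove most of it by resampling.

Keep $W$ fixed and put $\Xi^0=\Xi$. For $l\ge1$, let $Q^l$ be a fresh observation of $(W,\Xi^{l-1})$ from the lower square. Draw $\Xi^l$ from the posterior given $Q^l$, independently of the past. Every $(W,\Xi^l)$ has the law of $(W,\Xi)$, and every $(Q^l,Q^{l+1})$ has the law of $(Q,Q')$.

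By data processing and (16),

$$I(\Xi^0;\Xi^l|W)\le I(\Xi^0;Q^l|W)\le\tfrac12I(\Xi^0;\Xi^{l-1}|W)+2\delta N.$$

Take $k=\lceil L\rceil$ and $W'=Q^k$. Since $H(\Xi)\le2N$, we get $I(W';\Xi|W)\le6\delta N$.

By (25), $M(Q^k)$ and $M(Q^1)$ differ in $O(L^2\epsilon N)$ signed pairs on average. By (24), the original $\Xi^0$ therefore violates $O(L^2\epsilon N)$ pairs of $M(Q^k)$ on average.

By (24) and (26), the pairs of $M(Q^k)$ that meet no other pair form a matching of expected size at least $N-O(L\epsilon N)$. Extend this matching to a signed permutation by any fixed rule. Its error is $O(L^2\epsilon)$, which proves Lemma 4. □

### E. Iteration

Let $\lambda=\delta^{\gamma/26}$ and $r=\lceil26/\gamma\rceil$. If $\lambda>1/2$ or $7^r\delta>1/2$, then $\delta$ is bounded below in terms of $\gamma$. In that case $W=\Xi$ and the identity permutation satisfy the theorem with a suitable $K_\gamma$.

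Otherwise, start from a constant $W_0$ and any signed permutation, and apply Lemma 4 $r$ times. Conditioning on $W'$ changes $F$ by at most $I(W';\Xi|W)$. So after $l$ steps, $\Xi$ is $7^l\delta$-tight given $W_l$, and $I(W_l;\Xi)\le7^l\delta N$. The errors satisfy

$$\theta_{l+1}\le O(L^3)\,(\lambda\theta_l+\lambda^{-13}7^l\delta),\qquad\theta_0\le1.$$

Since $\lambda^r\le\delta$, we obtain $\theta_r\le K'_\gamma L^{3r}\delta^{1-\gamma/2}$, with $K'_\gamma$ computable from $\gamma$.

Finally, let $W$ consist of $W_r$ and the set of positions at which the last signed permutation errs, and correct the signs at those positions. The resulting signed permutation has no errors. By (15),

$$I(W;\Xi)\le(7^r\delta+L\theta_r+2\delta)N\le K_\gamma\,\delta^{1-\gamma}N.\qquad\square$$
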